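\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textbf{THE THRESHOLD PROBLEM IN OPTIMAL NON-CAUSAL PHASE ESTIMATION}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an optimal estimator that has lost lock can always
regain it. The phase follows the standard model of order $n$, in which
its $n$-th derivative is white noise, and the carrier is observed in
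white noise. For $n=2$ the mean square optimal filter and smoother have
bounded frequency error variance at every noise level. For every
$n\ge3$ they share a sharp threshold. With less noise, both keep lock.
With more noise, the law of the entire record is absolutely continuous
with respect to that of noise alone, and the long-run mean time between
cycle slips is zero for every estimator, causal or not. At the
threshold the error variance of the linearized loop is at least
$1\,\mathrm{rad}^2$, and it tends to $1\,\mathrm{rad}^2$ as
$n\to\infty$.
\end{abstract}

\section{Introduction}

A coherent receiver has to follow the phase $x(t)$ of a carrier whose
source drifts or moves. A common description of the drift is
\begin{equation}\label{phase}
 \frac{d^nx}{dt^n}=\sqrt{\eps}\,\dot w,
\end{equation}
where $w$ is a standard Brownian motion. The orders $n=1,2,3$
correspond to Brownian phase, frequency, and frequency rate. The two
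quadrature outputs of the channel form the complex process
\begin{equation}\label{meas}
 dy=e^{ix}\,dt+\sqrt{\eps}\,dv,
\end{equation}
where $v$ is a standard planar Brownian motion, independent of $w$. A
filter estimates $x(t)$ from the record up to time $t$, whereas a
smoother may also use later measurements. The usual approximation of
the optimal filter is the phase-locked loop (PLL) of order $n$.

The error of a phase estimator occasionally slips by a whole cycle. The
mean time to lose lock (MTLL) is known exactly for the first order PLL,
where it is positive at every noise level \cite{Viterbi}, and it has
been studied for other loops when $\eps$ is small \cite{Schuss}. Ezri,
Bobrovsky and Schuss \cite{EBS} carried the notion over to smoothers.
They proposed a small noise formula for the MTLL of the minimum noise
energy smoother and evaluated it for $n=1,2$. Their computation treats
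the slips as a renewal process, so it presumes that the smoother
returns to lock after each slip. We make no use of their formula. Our
question is whether such a return is possible at every noise level.

The rapid deterioration of a receiver in strong noise is called the
threshold effect. In design practice the threshold is a convention,
such as the value $\sigma^2=1/4$ of the error variance of the
linearized loop \cite{VanTrees,Tsang}. Merhav \cite{Merhav} described
it as a phase transition in the estimation of a constant parameter with
exponentially growing bandwidth. Transitions are also known in the
detection of a random walk from the trail it leaves on a graph
\cite{BergerPeres}. The closest problem to ours is the tracking of a
random walk from noisy images, which Kim and Lamacraft \cite{Kim} and
McCulloch and Nahum \cite{McCulloch} studied through its relation to
directed polymers. For lattice polymers, Junk and Lacoin \cite{JL}
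proved that the transition is sharp. In these models each site carries
its own independent noise. In \eqref{meas} all the states share one
noise, and the correlation between two candidate trajectories
oscillates and decays slowly. We know of no earlier proof that the
system \eqref{phase}, \eqref{meas} has a true threshold.

We show that it has one exactly when $n\ge3$. For these orders there is
a number $0<\eps_n<\infty$ that separates two regimes. If
$\eps<\eps_n$, all moments of the frequency error of the conditional
mean filter are bounded in time, and the conditional mean smoother has
positive MTLL. If $\eps>\eps_n$, even a smoother with infinite lag has
asymptotically the error variance of the prior. Every estimator then
slips on average at least $cT^{n-1/2}$ cycles in a long time $T$. For
$n=2$ the first regime holds for all $\eps$. We also locate the
threshold:
\[
 \eps_n\ge\sin\frac{\pi}{2n}\quad(n\ge3),\qquad
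 \lim_{n\to\infty}\frac{\eps_n}{\sin(\pi/2n)}=1 .
\]
Thus lock is kept whenever $\sigma^2<1$, and $1$ is the largest
constant for which this is true at all orders.

\section{The mathematical model}

We take $n\ge2$ and, unless stated otherwise, zero initial conditions.
It is convenient to separate the two noise intensities and write
\begin{equation}\label{model}
 x^{(n)}=\sqrt\kappa\,\dot w,\qquad dy=\sqrt\lambda\,e^{ix}\,dt+dv .
\end{equation}
After division of $y$ by $\sqrt\eps$, the system \eqref{phase},
\eqref{meas} is the case $\kappa=\eps$, $\lambda=1/\eps$. A change of
the time unit replaces $(\kappa,\lambda)$ by
$(c^{2n-1}\kappa,c\lambda)$, so \eqref{model} is always equivalent to
that system with $\eps=(\kappa\lambda)^{1/(2n)}/\lambda$. If $e^{ix}$
is replaced by $x$, the phase error variance of the Kalman filter
converges to \cite{VanTrees}
\begin{equation}\label{sigma}
 \sigma^2=\frac1{2\pi\lambda}\int_{-\infty}^\infty
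 \log\Bigl(1+\frac{\kappa\lambda}{\omega^{2n}}\Bigr)d\omega
 =\frac{\eps}{\sin(\pi/2n)} .
\end{equation}

Let $\Y_t$ be the $\sigma$-field of the measurements up to time
$t\le\infty$. An estimator is a continuous, $\Y_\infty$-measurable
trajectory $\hat x$ with $\hat x(0)=0$. A slip is counted each time the
error $e=\hat x-x$ has moved by $2\pi$ from its value at the preceding
slip, or from $0$ in the case of the first slip. A burst of $k$ cycles
thus counts $k$ times. The number $\mathscr N(T)$ of slips in $[0,T]$
satisfies
\begin{equation}\label{count}
 \frac{|e(T)|}{2\pi}-1\le\mathscr N(T)\le\frac1{2\pi}\int_0^T|\dot e|\,dt,
\end{equation}
the second inequality for absolutely continuous $e$. In accordance with
the renewal formula used in \cite{EBS}, we define the MTLL by
\[
 \tau=\liminf_{T\to\infty}\frac{T}{E\mathscr N(T)} .
\]

The state $\x_t=(x,\dot x,\dots,x^{(n-1)})(t)$ is regarded as a point
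of the group $\mathbb S=(\mathbb R/2\pi\mathbb Z)\times\mathbb
R^{n-1}$. For $a\in\mathbb S$ we take the representative with
$a_0\in(-\pi,\pi]$, denote its Euclidean norm by $|a|$, and put
$p_a(t)=\sum_{j<n}a_jt^j/j!$. Every state lies within $R_0=\pi+n$ of
the lattice $\Gamma=\{0\}\times\mathbb Z^{n-1}$. We write $P^a$ for the
law of \eqref{model} started at $a$, $P=P^0$, $E$ for expectation under
$P$, and $Q$ for the Wiener measure of noise alone. For real $g\in C^1$
the rotation $U_gy=\int_0^{\cdot}e^{ig}dy$ preserves $Q$. The map
\begin{equation}\label{sym}
 (x,y)\mapsto(x+p_b,\,U_{p_b}y)\quad\text{carries $P^a$ to $P^{a+b}$.}
\end{equation}

The likelihood of a trajectory $x$ is
\[
 L_t(x)=\exp\Bigl\{\sqrt\lambda\,\re\int_0^te^{-ix}dy-\frac{\lambda t}2\Bigr\}.
\]
Its average $Z^a_t$ over the prior trajectories started at $a$ is the
density of $P^a$ with respect to $Q$ on $\Y_t$. We put $Z_t=Z_t^0$.
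Weighting the prior by $L_t/Z_t$ gives the conditional law $\pi_t$ of
$\x_t$ given $\Y_t$ \cite{Liptser}. By optional stopping, this also
holds at bounded stopping times. Integration by parts bounds $\log
L_t(x)$ by $\sqrt\lambda\max_{[0,t]}|y|\,(1+\int_0^t|\dot x|)$, so the
prior averages used below are continuous in $t$ by dominated
convergence. We write $m_t=E[e^{ix(t)}\,|\,\Y_t]$.

The difference $r=x-x'$ of two independent prior trajectories obeys the
phase equation with $2\kappa$ in place of $\kappa$. We denote its state
by $\rr_t$, and its law and expectation when $\rr_0=a$ by $\sP_a$ and
$\sE_a$. A Gaussian integration gives
\begin{equation}\label{two}
 E_Q[L_t(x)L_t(x')]=e^{\lambda A_t},\qquad
 E_Q[Z_t^aZ_t]=\sE_ae^{\lambda A_t},\qquad
 A_t=\int_0^t\cos r\,ds .
\end{equation}

We call the carrier \emph{hidden} if $P\ll Q$ on $\Y_\infty$. By the
Lebesgue decomposition, this is equivalent to uniform integrability of
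$Z_t$ under $Q$, and also to $P\{Z_t\to\infty\}=0$. We call the carrier
\emph{rapidly detectable} if
\begin{equation}\label{rapid}
 E_Q\min(1,Z_T)=\inf_{D\in\Y_T}\bigl[Q(D)+P(D^c)\bigr]=O(T^{-N})
 \quad\text{for every }N .
\end{equation}
Let $0<\theta<1$ and let $v'$ be an independent planar Brownian motion.
Replacing $y$ by $\sqrt\theta\,y+\sqrt{1-\theta}\,v'$ preserves $Q$ and
changes $\lambda$ to $\theta\lambda$. Hence, for fixed $\kappa$, a
hidden carrier stays hidden when $\lambda$ decreases, and a rapidly
detectable carrier stays rapidly detectable when $\lambda$ increases.

\section{The threshold in the optimal smoother}

We first determine what each of the two properties means for
estimation. We then show that for $n\ge3$ one of them holds at every
noise level, with at most one exception. In this section the constants
$c,C$ may depend on $n,\kappa,\lambda$.

\subsection{Changes of the initial state and oscillatory integrals}

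A bounded error in the initial state has a bounded statistical cost,
however long the record.

\begin{lemma}\label{restart}
For every $R$ there is $C_R\ge1$ such that $P^b(D)^2\le C_RP^a(D)$
whenever $|a-b|\le R$ and the event $D$ is determined by $y$ and
$(\x_t)_{t\ge1}$.
\end{lemma}

\begin{proof}
Let $g$ be the product of $p_{b-a}$ and a fixed smooth function that
equals $1$ near $0$ and vanishes on $[1,\infty)$. Under $P^b$ the pair
$(x-g,y)$ solves \eqref{model} from the state $a$, with drifts added to
$w$ and $v$. These are bounded by $|g^{(n)}|/\sqrt\kappa$ and
$2\sqrt\lambda$, and they vanish after time $1$. By Girsanov's theorem
the law of the pair has a density with respect to $P^a$ whose second
moment is at most $\exp\{\kappa^{-1}\int_0^1|g^{(n)}|^2+4\lambda\}$.
Subtracting $g$ does not affect $D$, so the Cauchy--Schwarz inequality
gives the claim.
\end{proof}

Let $\psi(a)$ be the supremum of $|\int_Je^{ip_a}dt|$ over intervals
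$J\subset[0,1]$. The van der Corput estimate for polynomials \cite{SW}
states that
\begin{equation}\label{vdc}
 \psi(a)\le C(1+|a|)^{-1/(n-1)} .
\end{equation}
We also use two consequences of integration by parts on an interval
$I$. If $\dot p$ is monotone and $|\dot p|\ge K$, then
$|\int_Ie^{ip}|\le4/K$. Moreover, for real $q\in C^1$,
\begin{equation}\label{parts}
 \Bigl|\int_Ie^{i(p+q)}dt\Bigr|\le
 \Bigl(1+\int_I|\dot q|\,dt\Bigr)\sup_{J\subset I}\Bigl|\int_Je^{ip}dt\Bigr| .
\end{equation}

For $0<\delta\le1$ and $k\ge0$ put
\[
 I_k=[k\delta,(k+1)\delta],\qquad f_k=\frac1\delta\int_{I_k}e^{ir}dt,\qquad
 G_k=\max_{t\in I_k}\bigl|r^{(n-1)}(t)-r^{(n-1)}(k\delta)\bigr| .
\]
The $G_k$ are independent and identically distributed. On $I_k$ write
$r=p+q$, where $p$ is the Taylor polynomial of degree $n-1$ at
$k\delta$. Then $|\dot q|\le G_k$. We claim that for every $K>0$
\begin{equation}\label{cell}
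 |f_k|\le\frac1\delta\int_{I_k}\mathbf 1\{|\dot r|\le2K\}\,dt
 +\frac{12n(1+G_k)}{\delta K} .
\end{equation}
This is trivial if $G_k>K$. Otherwise, cut $I_k$ into at most $3n$
intervals on each of which $\dot p$ is monotone and either $|\dot p|\le
K$ or $|\dot p|\ge K$. On the first kind $|\dot r|\le2K$. By
\eqref{parts}, each interval of the second kind contributes at most
$4(1+G_k)/K$ to the integral. This proves \eqref{cell}.

The frequency $\dot r(t)$ is Gaussian, with standard deviation
\[
 d(t)=\sqrt{\frac{2\kappa}{2n-3}}\;\frac{t^{n-3/2}}{(n-2)!} .
\]
Taking $K=d(k\delta)^{1/2}$ in \eqref{cell}, we find that with an
absolute constant $C_0$
\begin{equation}\label{beta}
 \beta_k:=\sup_a\sE_a|f_k|\le
 \min\Bigl\{1,\;\frac{C_0(1+\sqrt\kappa)\,n}{\delta\,d(k\delta)^{1/2}}\Bigr\}.
\end{equation}

\subsection{Permanent loss of lock}

The next result is an analogue of the central limit theorem for
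polymers in weak disorder \cite{CY}. In our model it follows from the
rotation invariance of $Q$.

\begin{proposition}\label{lost}
If the carrier is hidden, then $\int_0^\infty|m_t|^2dt<\infty$ almost
surely, and
\begin{equation}\label{prior}
 \lim_{t\to\infty}
 \frac{E\bigl|x^{(j)}(t)-E[x^{(j)}(t)\,|\,\Y_\infty]\bigr|^2}{E|x^{(j)}(t)|^2}=1,
 \qquad 0\le j\le n-1 .
\end{equation}
There are $c,T_0>0$ such that every estimator has $E\mathscr N(T)\ge
cT^{n-1/2}$ for $T\ge T_0$. In particular, every estimator has
$\tau=0$.
\end{proposition}

\begin{proof}
Since $dZ_t=\sqrt\lambda\,Z_t\re(\overline{m_t}\,dy)$, the limit
$Z_\infty$ vanishes $Q$-almost surely where
$\int_0^\infty|m_t|^2dt=\infty$. As $dP=Z_\infty dQ$ on $\Y_\infty$,
the first claim follows.

Put $\eta_s=E_Q|Z_\infty-Z_s|$, so that $\eta_s\to0$. Let $u\in
L^2(0,\infty)$ vanish on $[0,s]$, with $\|u\|\le1$. For $0<\theta\le1$
put
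\[
 \xi=\int u\,dw,\qquad M=\exp\{\theta\xi-\theta^2\|u\|^2/2\},
\]
and let $g$ solve $g^{(n)}=\theta\sqrt\kappa\,u$ with zero initial
conditions. Multiplying $P$ by $M$ shifts the phase by $g$. The
measurements then have the law that $U_gy$ has under $P$, whose density
is $Z_\infty\circ U_{-g}$. The rotation preserves $Q$ and leaves $Z_s$
unchanged. Therefore
\[
 E\bigl|E[M\,|\,\Y_\infty]-1\bigr|
 =E_Q|Z_\infty\circ U_{-g}-Z_\infty|\le2\eta_s .
\]
Since $E|M-1-\theta\xi|^2\le e^{\theta^2}-1-\theta^2\le\theta^4$, we
obtain
\begin{equation}\label{wiener}
 E\bigl|E[\xi\,|\,\Y_\infty]\bigr|\le2\eta_s/\theta+\theta .
\end{equation}
Normalized to unit variance, $x^{(j)}(t)$ is a Wiener integral whose
kernel tends to zero in $L^2(0,s)$ as $t\to\infty$. Apply
\eqref{wiener} to the rest of the kernel, and let $t\to\infty$,
$s\to\infty$, $\theta\to0$ in this order. The conditional mean of the
normalized variable tends to zero in $L^1$. It is bounded in $L^4$, so
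it tends to zero in $L^2$, which is \eqref{prior}.

Finally, Jensen's inequality gives $E|\hat
x(T)-E[x(T)|\Y_\infty]|\le E|e(T)|$. Hence for large $T$
\[
 2E|e(T)|\ge E\bigl|x(T)-E[x(T)\,|\,\Y_\infty]\bigr|\ge cT^{n-1/2},
\]
and \eqref{count} completes the proof.
\end{proof}

\subsection{The locked regime}

\begin{proposition}\label{locked}
If the carrier is rapidly detectable, then for $1\le j\le n-1$ and all
$p\ge1$
\begin{equation}\label{bounded}
 \sup_{t\ge0}E\bigl|x^{(j)}(t)-E[x^{(j)}(t)\,|\,\Y_t]\bigr|^p<\infty,
 \qquad \inf_{t\ge1}E|m_t|^2>0 .
\end{equation}
The first bound also holds with $\Y_\infty$ in place of $\Y_t$. Both
the smoother $E[x(t)|\Y_\infty]$ and the causal estimator
$\int_0^tE[\dot x(s)|\Y_s]\,ds$ have $\tau>0$.
\end{proposition}

\begin{proof}
We first show that distant initial states can be told apart. If
$\Delta=\min(t,|a-b|)\ge1$, then for every $N$
\begin{equation}\label{pair}
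 E_Q\min(Z_t^a,Z_t^b)=\inf_{D\in\Y_t}\bigl[P^a(D)+P^b(D^c)\bigr]
 \le C_N\Delta^{-N}.
\end{equation}
By \eqref{sym} we may assume $b=0$. Put $T=\Delta^{1/n^2}\in[1,t]$.
Rescaling \eqref{vdc} to $[0,T]$ and using \eqref{parts}, we get under
$\sP_a$
\[
 |A_T|\le CT|a|^{-1/(n-1)}\Bigl(1+\int_0^T|\dot r-\dot p_a|\Bigr)
 \le CT^{-n}\Bigl(1+\int_0^T|\dot r-\dot p_a|\Bigr).
\]
The last integral is distributed as $T^{n-1/2}$ times a fixed variable
with Gaussian tails. By \eqref{two}, the mean of $Z_T$ under $P^a$ is
therefore at most $C$. For $D=\{Z_T>\Delta^N\}$ we obtain $P^a(D)\le
C\Delta^{-N}$. On the other hand, $P(D^c)\le\Delta^NE_Q\min(1,Z_T)\le
C_N\Delta^{-N}$ by \eqref{rapid}. This proves \eqref{pair}.

Next we estimate an unknown initial state. For $t\ge2$ let $\hat b$
maximize $Z^b_{t/2}$ over $\Gamma_t=\{b\in\Gamma:|b|\le t^n+R_0\}$. For
distinct $b,b'\in\Gamma_t$, \eqref{pair} gives
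\[
 P^{b'}\{\hat b=b\}\le E_Q\min(Z^b_{t/2},Z^{b'}_{t/2})
 \le C_N|b-b'|^{-N/n}.
\]
Sum over $b$, and apply Lemma \ref{restart} with $b'$ the lattice point
nearest to $a$. Since $N$ is arbitrary,
\begin{equation}\label{tail}
 P^a\{|\hat b-a|>u\}\le C_Nu^{-N}
 \qquad\text{for all }N,\ u\ge1,\ t\ge2,\ |a|\le t^n .
\end{equation}

We now reverse time. On $0\le s\le t/2$ the processes $\check
x(s)=x(t-s)$ and $\check y(s)=y(t)-y(t-s)$ satisfy \eqref{model}, with
Brownian motions $\check w,\check v$ and the initial vector
$a=((-1)^jx^{(j)}(t))_{j<n}$. The noise $\check v$ is independent of
$(a,\check w)$, but $a$ and $\check w$ are correlated. Before reduction
of the phase modulo $2\pi$, they are jointly Gaussian. Their canonical
correlations $\varrho_1,\dots,\varrho_n$ are less than $1$, because $w$
on $[0,t/2]$ contributes to $a$ a nondegenerate vector independent of
$\check w$. By Brownian scaling the $\varrho_j$ do not depend on $t$.

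Let $\tilde P$ be the law that makes $a,\check w,\check v$ independent
with the same marginals. The density of the true law with respect to
$\tilde P$ has second moment $\prod_j(1-\varrho_j^2)^{-1}$. Thus
$P(D)^2\le C\tilde P(D)$ for events determined by $(a,\check y)$.
Compute $\hat b$ from $\check y$. Under $\tilde P$, the bound
\eqref{tail} applies when $|a|\le t^n$. Otherwise $|\hat
b-a|\le2|a|+R_0$, and $E[|a|^p;|a|>t^n]$ is bounded in $t$ because
$E|a|^q=O(t^{q(n-1/2)})$ for every $q$. All moments of $|\hat b-a|$ are
therefore bounded in $t$ under $\tilde P$, and hence under $P$.

The variable $(-1)^j\hat b_j$ is a $\Y_t$-measurable estimate of
$x^{(j)}(t)$. The conditional mean, given $\Y_t$ or $\Y_\infty$, has at
most twice its $L^p$ error. As the case $t\le2$ is trivial, the moment
bounds follow. With \eqref{count}, the bounds for $j=1$ give $E\mathscr
N(T)\le CT$ for both estimators.

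It remains to bound $m_t$ from below. For $0<h\le1\le t$ put
\[
 \phi(s)=E[x(s)-x(t)\,|\,\Y_{t-h}],\qquad
 \Xi=\int_{t-h}^te^{-i\phi(s)}dy(s).
\]
Taylor's formula at $t-h$ and the moment bounds give
$E|x(s)-x(t)-\phi(s)|\le Ch$ on $[t-h,t]$. The increments of $v$ after
$t-h$ are independent of $x$ and $\Y_{t-h}$, so
\[
 |E[\overline{m_t}\,\Xi]|=|E[e^{-ix(t)}\Xi]|\ge\sqrt\lambda\,h(1-Ch).
\]
Fix a small $h$. Since $E|\Xi|^2\le C$, the Cauchy--Schwarz inequality
finishes the proof.
\end{proof}

\subsection{Existence and sharpness of the threshold}

For $n\ge3$ two independent carriers separate so quickly that their
total correlation is finite. In this subsection $\delta=1$.

\begin{lemma}\label{transient}
If $n\ge3$, then $\sup_a\sum_{k\ge N}\sE_a|f_k|\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
For $n\ge4$, \eqref{beta} gives $\beta_k=O(k^{-5/4})$. Let $n=3$ and
write $\rr_k=(r(k),\omega_k,\alpha_k)$. By \eqref{parts} and the
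independence of $G_k$ and $\rr_k$, we have $\sE_a|f_k|\le
C\,\sE_a\psi(\rr_k)$. At a state with frequency $\omega$ and rate
$\alpha$, \eqref{vdc} gives $\psi\le C(1+|\alpha|)^{-1/2}$. If
$|\omega|\ge2|\alpha|$, then also $\psi\le8/|\omega|$. Treating the
cases $|\omega|\ge2|\alpha|$ and $|\omega|<2|\alpha|$ separately, we
get
\begin{equation}\label{quad}
 \psi\le C\int_0^1\frac{K\,ds}{K+|\omega+\alpha s|}
 \qquad\text{whenever }K\ge(1+|\alpha|)^{1/2}.
\end{equation}

Consider the block $N\le k<2N$, and put $M=\max(|\alpha_0|,\sqrt N)$
and $K=M^{3/4}$. Since $\sE_a(1+|\alpha_k|)^6\le CM^6$, the condition
in \eqref{quad} fails with probability at most $CM^{-3}\le CN^{-3/2}$.
The variable $\omega_k+\alpha_ks$ is Gaussian, with mean
$\omega_0+\alpha_0(k+s)$ and variance between $cN^3$ and $CN^3$.
Summing its laws over the block and integrating over $s\in[0,1]$ gives
a measure $\nu$ of mass $N$. Its density at $u$ is at most
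\[
 CN^{-3/2}\int_N^{2N}e^{-c(u-\omega_0-\alpha_0t)^2/N^3}dt\le C/M .
\]
Splitting the following integral at $|u|=NM$, we find
\[
 \sum_{k=N}^{2N-1}\sE_a\psi(\rr_k)
 \le\frac C{\sqrt N}+C\int\frac{K\,\nu(du)}{K+|u|}
 \le\frac C{\sqrt N}+\frac{CK}M\log(2M)\le CN^{-1/10}.
\]
Summation over dyadic blocks proves the lemma.
\end{proof}

For complex $\lambda$ define the semigroup
$\cT^\lambda_t\phi(a)=\sE_a[e^{\lambda A_t}\phi(\rr_t)]$ on the bounded
continuous functions on $\mathbb S$. We look for an invariant function
that tends to $1$ at infinity, and we allow it to change sign.

\begin{lemma}\label{harmonic}
Let $n\ge3$ and fix $\kappa$. For every $\lambda>0$ outside a discrete
set there is a real, bounded, continuous $H$ with
$\cT_t^\lambda H=H$ for all $t\ge0$ and $H(a)\to1$ as $|a|\to\infty$.
For all sufficiently small $\lambda$ the carrier is hidden.
\end{lemma}

\begin{proof}
Put $\mathcal D_\lambda=\cT_1^\lambda-\cT_1^0$. The Markov property
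gives
\begin{equation}\label{Dbound}
 |\cT_k^0\mathcal D_\lambda\phi(a)|
 \le|\lambda|e^{|\lambda|}\,\|\phi\|_\infty\,\sE_a|f_k| .
\end{equation}
For $k=0$ the right side is at most $C\psi(a)\|\phi\|_\infty$, which
tends to zero at infinity. For $|a-b|\le1$, the shift by the function
$g$ of Lemma \ref{restart} gives
\[
 \cT_1^\lambda\phi(b)
 =\sE_a\Bigl[M\exp\Bigl\{\lambda\int_0^1\cos(r+g)\,dt\Bigr\}\phi(\rr_1)\Bigr],
\]
where the Cameron--Martin density $M$ satisfies $\sE_a|M-1|\le C|a-b|$.
Since also $|g|\le C|a-b|$, the functions $\mathcal D_\lambda\phi$ with
$\|\phi\|_\infty\le1$ are uniformly Lipschitz. By the
Arzel\`a--Ascoli theorem $\mathcal D_\lambda$ is compact.

By \eqref{Dbound} and Lemma \ref{transient}, the series $\mathcal
G_\lambda=\sum_{k\ge0}\cT_k^0\mathcal D_\lambda$ converges in operator
norm, locally uniformly in $\lambda$. It is thus an entire family of
compact operators with $\mathcal G_0=0$. Its range consists of
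functions vanishing at infinity, because each $\cT_k^0$ preserves that
property. The analytic Fredholm theorem \cite{Steinberg} says that for
an entire family of compact operators, $I-\mathcal G_\lambda$ is
invertible outside a discrete set if it is invertible at one point.

For $\lambda>0$ outside this set put $H_0=(I-\mathcal G_\lambda)^{-1}1$.
Then $H_0$ is real and tends to $1$ at infinity. Applying $I-\cT_1^0$
to $H_0=1+\mathcal G_\lambda H_0$ gives $\cT_1^\lambda H_0=H_0$. Hence
$H=\int_0^1\cT_s^\lambda H_0\,ds$ is invariant under the whole
semigroup. It tends to $1$ at infinity by dominated convergence, since
$|A_s|\le\psi(a)(1+G_0)$ for $s\le1$.

For small $\lambda$ we have $\|\mathcal G_\lambda\|\le1/3$, so
$H_0\ge1/2$ and $H\ge e^{-\lambda}/2$. By \eqref{two},
\[
 E_QZ_t^2=\sE_0e^{\lambda A_t}\le2e^\lambda\cT_t^\lambda H(0)=2e^\lambda H(0).
\]
Thus $Z_t$ is uniformly integrable, as in the second moment argument
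for polymers \cite{Bolthausen}.
\end{proof}

We now exclude an intermediate regime. The plan is that of Junk and
Lacoin \cite{JL}: find times at which the likelihood is large and the
state is localized, chain such episodes, and search a long record for a
chain. The use of a quadratic functional of $\pi_t$ to prove
localization goes back to Carmona and Hu \cite{CH}. Here localization
comes from the signed function $H$, and Lemma \ref{restart} replaces
the exact restart that is available on a lattice.

\begin{proposition}\label{sharp}
Let $n\ge3$ and let $\lambda$ lie outside the discrete set of Lemma
\ref{harmonic}. If the carrier is not hidden, it is rapidly detectable.
\end{proposition}

\begin{proof}
Put $h_t=\iint H(a-b)\,\pi_t(da)\pi_t(db)$. Then $Z_t^2h_t$ is the
average of $L_t(x)L_t(x')H(\rr_t)$ over two independent prior
trajectories. By \eqref{two} and the invariance of $H$, it is a
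continuous $Q$-martingale. Consequently $Z_th_t$ is a continuous
$P$-martingale. Such a martingale almost surely does not tend to
$+\infty$, since it has a finite limit when stopped at any level below
its initial value. By assumption $c_0=P\{Z_t\to\infty\}>0$, and on that
event we must have $\liminf h_t\le0$ almost surely.

Given $\Lambda>1$, define the stopping time
\[
 \vartheta=\inf\{t\ge1:\ Z_t\ge\Lambda,\ h_t\le1/4\}.
\]
There is $\ell=\ell(\Lambda)\ge1$ with $P\{\vartheta\le\ell\}\ge
c_0/2$. Doob's inequality gives
\begin{equation}\label{false}
 Q\{\vartheta\le\ell\}\le1/\Lambda .
\end{equation}
Choose $R_1$ so that $H(a)\ge1/2$ for $|a|>R_1$. Since
$h_\vartheta\le1/4$, the measure $\pi_\vartheta\otimes\pi_\vartheta$
gives mass at least $c_1=1/(2+4\|H\|_\infty)$ to $\{|a-b|\le R_1\}$.
With $R=R_1+R_0$, some ball of radius $R$ centered in $\Gamma$
therefore has $\pi_\vartheta$-mass at least $c_1$. Let $b^*$ be the
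first such center in a fixed enumeration of $\Gamma$. The event
$\{\vartheta\le\ell,\ |\x_\vartheta-b^*|\le R\}$ has $P$-probability at
least $c_0c_1/2$. By Lemma \ref{restart},
\begin{equation}\label{true}
 P^a\{\vartheta\le\ell,\ |\x_\vartheta-b^*|\le R\}\ge c_2
 \qquad\text{for }|a|\le R,
\end{equation}
where $c_2\in(0,1)$ and $R$ do not depend on $\Lambda$.

A \emph{trial} at time $s$ with guess $b$ computes $\vartheta$ and
$b^*$ from the demodulated record $U_{-p_b}[y(s+\cdot)-y(s)]$. It
succeeds if $\vartheta\le\ell$. The next trial then starts at time
$s+\vartheta$, and its guess is $b^*$ plus the state of $p_b$ at time
$\vartheta$. A \emph{run} from $(s,b)$ succeeds if $k$ consecutive
trials succeed. It uses only the record on $[s,s+k\ell]$.

Under $Q$ a run succeeds with probability at most $\Lambda^{-k}$, by
\eqref{false}, rotation invariance, and the strong Markov property.
Under $P$, given the past of $(x,y)$ at time $s$, it succeeds with
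probability at least $c_2^k$ on $\{|\x_s-b|\le R\}$. Indeed, by
\eqref{sym} and \eqref{true}, each trial that starts within $R$ of the
true state has conditional probability at least $c_2$ of succeeding and
passing on a guess with the same property.

For large $T$ take $k=\lfloor\log T/(2\log(1/c_2))\rfloor$, so that
$c_2^k\ge T^{-1/2}$. Let $D\in\Y_T$ be the event that a run succeeds
from some $(jk\ell,b)$ with $0\le j<\lfloor T/(k\ell)\rfloor$,
$b\in\Gamma$ and $|b|\le T^n+R_0$. Then
\[
 Q(D)\le CT^{n^2}\Lambda^{-k},\qquad
 P(D^c)\le(1-T^{-1/2})^{\lfloor T/(k\ell)\rfloor}
 +P\Bigl\{\max_{t\le T}|\x_t|>T^n\Bigr\}.
\]
For the second bound we used, at each time $jk\ell$, the run from the
lattice point nearest to the true state. Given $N$, choose $\Lambda$ so
large that the first bound is $O(T^{-N})$. The second decays faster
than any power of $T$, and \eqref{rapid} follows.
\end{proof}

Fix $\kappa=1$, and let $\lambda_c$ be the supremum of the $\lambda$
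for which the carrier is hidden. It is positive by Lemma
\ref{harmonic}, and the carrier is hidden for all $\lambda<\lambda_c$.
If $\lambda>\lambda_c$, choose $\lambda'\in(\lambda_c,\lambda)$ outside
the discrete set. By Proposition \ref{sharp} the carrier is rapidly
detectable at $\lambda'$, and hence at $\lambda$. With
$\eps_n=\lambda_c^{-1+1/(2n)}$, we have proved the following theorem.
Positivity of $\eps_n$ is shown in the next section.

\begin{theorem}\label{main}
For every $n\ge3$ there is a finite $\eps_n$ with the following
properties.
\begin{enumerate}
\item If $\eps<\eps_n$, the carrier is rapidly detectable. The optimal
filter satisfies \eqref{bounded}, and the conditional mean smoother has
positive MTLL.
\item If $\eps>\eps_n$, the carrier is hidden. The conditional mean
smoother satisfies \eqref{prior}, and every estimator, causal or not,
has $E\mathscr N(T)\ge cT^{n-1/2}$ for large $T$ and MTLL zero.
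\end{enumerate}
\end{theorem}

\section{The threshold with standard phase models}

\subsection{The second order model}

For $n=2$ an energy detector suffices. Divide $[0,T]$ into $J=\lceil
T^{7/4}\rceil$ intervals of length $h=T/J$, and put
\[
 V=\frac1h\sum_{j=1}^{J}|y(jh)-y((j-1)h)|^2 .
\]
Given $x$, this is a chi-square variable with $2J$ degrees of freedom
and noncentrality $\mu\le\lambda T$. Under $Q$ the same holds with
$\mu=0$. Outside an event of probability $O(e^{-c\sqrt T})$ we have
$|\dot x|\le T^{3/4}$ on $[0,T]$. The integral of $e^{ix}$ over each
interval then has modulus at least $h/2$, so $\mu\ge\lambda T/4$.

The moment generating function of $V$ is
$(1-2\theta)^{-J}e^{\mu\theta/(1-2\theta)}$. Hence
$e^{\theta(V-2J-\mu)}$ has bounded mean for $\theta=\pm J^{-1/2}$ and
large $T$. Both error probabilities of the test $V>2J+\lambda T/8$ are
therefore $O(\exp\{-cT^{1/8}\})$, and we obtain the following result.

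\begin{theorem}\label{second}
For $n=2$ the carrier is rapidly detectable for every $\eps>0$, and the
conclusions of Proposition \ref{locked} hold.
\end{theorem}

\subsection{A bound for every order}

Let $\cI_T(\lambda)$ be the mutual information between $x$ and the
record on $[0,T]$, for fixed $\kappa$. Let $\mathrm{MSE}_c$ and
$\mathrm{MSE}_{nc}$ be the averages over $t\in[0,T]$ of the minimum
mean square error of $e^{ix(t)}$, given $\Y_t$ and $\Y_T$ respectively.
The formulas of Duncan \cite{Duncan} and of Guo, Shamai and Verd\'u
\cite{GSV} state that
\begin{equation}\label{immse}
 \cI_T=\frac{\lambda T}2\,\mathrm{MSE}_c,\qquad
 \frac{d\cI_T}{d\lambda}=\frac T2\,\mathrm{MSE}_{nc}.
\end{equation}
They hold for any signal of finite mean energy that is independent of
the noise.

Suppose that we observe both $\sqrt{\theta\lambda}\,e^{ix}$ and
$\sqrt{(1-\theta)\lambda}\,x$ in independent unit white noises, where
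$0\le\theta\le1$. Apply the second formula to each channel,
conditionally on the other. The derivative in $\theta$ of the total
mutual information is
\[
 \frac\lambda2\int_0^TE\bigl[\operatorname{Var}(e^{ix(t)}\,|\,\text{both records})
 -\operatorname{Var}(x(t)\,|\,\text{both records})\bigr]dt .
\]
It is nonpositive, because $|e^{ix}-e^{ix'}|\le|x-x'|$. Thus $\cI_T$ is
at most the information in the linear channel. This comparison is a
case, in function space, of the entropic Kneser--Poulsen theorem of
Aishwarya and Li \cite{AL}. Duncan's formula for the linear channel now
gives
\begin{equation}\label{linear}
 \cI_T(\lambda)\le\sigma^2\lambda T/2+o(T).
\end{equation}

On the other hand, $\cI_T=E\log(L_T(x)/Z_T)=\lambda T/2-E\log Z_T$, and
$E\log Z_T\ge0$. By \eqref{two} we have $EZ_T=E_QZ_T^2\le e^{\lambda
T}$, so the variables $T^{-1}\log^+Z_T$, $T\ge1$, are uniformly
integrable. For a hidden carrier they tend to zero almost surely.
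Therefore
\begin{equation}\label{capacity}
 \cI_T(\lambda)=\lambda T/2-o(T)\qquad\text{if the carrier is hidden.}
\end{equation}
By \eqref{linear} and \eqref{capacity}, a hidden carrier has
$\sigma^2\ge1$. In view of \eqref{sigma},
\begin{equation}\label{lower}
 \eps_n\ge\sin(\pi/2n)\qquad(n\ge3).
\end{equation}

\subsection{Models of high order}

We show that \eqref{lower} is asymptotically exact. Fix $\sigma^2>1$
and $0<\delta<1/10$ such that
\begin{equation}\label{delta}
 1+2\delta<\sigma^2(1-9\delta).
\end{equation}
Take $\kappa=1/\lambda=\sigma^2\sin(\pi/2n)$, and put
\[
 \gamma=n\delta/\pi,\qquad K=e^{n\delta},\qquad m=n-1 .
\]
Below, $n$ exceeds a bound that depends only on $\sigma^2$ and
$\delta$. In particular $1/n\le\kappa\le1$, and
$\lambda\delta/2=\gamma/\sigma^2+o(n)$. The constants $c_\delta,C_\delta$
do not depend on $n$, while $C_n$ may depend on $n$ and $\delta$.

We first bound the probability that two independent carriers have
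nearby frequencies on an arbitrary collection of the intervals $I_k$.

\begin{lemma}\label{small}
For every finite set $S$ of nonnegative integers and all points $t_k\in
I_k$,
\[
 \sP_0\{|\dot r(t_k)|\le2K\text{ for all }k\in S\}
 \le C_ne^{-(1-6\delta)\gamma|S|}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $(\dot r(t_k)/K)_{k\in S}$.
The probability is at most
\begin{equation}\label{det}
 e^{2|S|}\,\sE_0\exp\Bigl\{-\sum_{k\in S}\frac{\dot r(t_k)^2}{2K^2}\Bigr\}
 =e^{2|S|}\det(I+\Sigma)^{-1/2}.
\end{equation}
Suppose that the real vector $(b_k)$ satisfies $\sum b_kt_k^j=0$ for
$0\le j<m$. Then $\phi(s)=\sum b_k(t_k-s)_+^{m-1}/(m-1)!$ has compact
support in $[0,\infty)$, and $\sum b_k\dot r(t_k)$ is the Wiener
integral of $\sqrt{2\kappa}\,\phi$. By Plancherel's theorem,
\begin{equation}\label{planch}
 b^T\Sigma b=\frac{\kappa}{\pi K^2}\int_{-\infty}^\infty
 \Bigl|\sum b_ke^{i\omega t_k}\Bigr|^2\frac{d\omega}{\omega^{2m}} .
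\end{equation}
Ingham's inequality \cite{Ingham} states that for points separated by
at least $(1+\delta)\pi/W$,
\[
 \int_{-W}^W\Bigl|\sum b_ke^{i\omega t_k}\Bigr|^2d\omega
 \ge c_\delta W\sum b_k^2 .
\]

Given $W\in[\delta,1]$, keep every $l$-th element of $S$, starting with
the first, where
\[
 l=\Bigl\lceil\frac{(1+\delta)\pi}{\delta W}\Bigr\rceil+1
 \le\frac{(1+2\delta)\pi}{\delta W}.
\]
The retained points are at least $(l-1)\delta\ge(1+\delta)\pi/W$ apart.
The vectors supported on them that satisfy the $m$ moment conditions
form a subspace of dimension at least $|S|/l-m$. On this subspace,
\eqref{planch} and Ingham's inequality give, for large $n$,
\[
 b^T\Sigma b\ge c_\delta n^{-1}e^{-2n\delta}W^{-2m}|b|^2
 \ge(We^{2\delta})^{-2m}|b|^2 .
\]
By the minimax principle, the number $\nu(W)$ of eigenvalues of
$\Sigma$ that are at least $(We^{2\delta})^{-2m}$ satisfies
\[
 \nu(W)\ge\frac{\delta W|S|}{(1+2\delta)\pi}-m .
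\]
The sum of $\log^+$ of the eigenvalues equals
$2m\int_0^{e^{-2\delta}}\nu(W)\,dW/W$. Since
$(e^{-2\delta}-\delta)/(1+2\delta)\ge1-5\delta$, we get
\[
 \frac12\log\det(I+\Sigma)\ge m\int_\delta^{e^{-2\delta}}\nu(W)\frac{dW}W
 \ge(1-5\delta)\frac{m\delta}\pi|S|-m^2\log\frac1\delta .
\]
Substitution in \eqref{det} proves the lemma for large $n$.
\end{proof}

We need two bounds on $F(S)=\sE_0\prod_{k\in S}|f_k|$. For the first,
insert \eqref{cell} and expand the product, letting $S'\subset S$ be
the set of factors in which the first term is chosen. Use Fubini's
theorem, H\"older's inequality with exponents $1/(1-\delta)$ and
$1/\delta$, Lemma \ref{small}, and the independence of the $G_k$. This
gives
\begin{equation}\label{F1}
 F(S)\le C_n\sum_{S'\subset S}e^{-(1-7\delta)\gamma|S'|}
 \bigl(C_\delta ne^{-n\delta}\bigr)^{|S\setminus S'|}
 \le C_ne^{-(1-8\delta)\gamma|S|}.
\end{equation}

The second bound controls the gaps in $S=\{k_1<\dots<k_j\}$. By the
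Markov property,
$F(S)\le\beta_{k_1}\beta_{k_2-k_1-1}\cdots\beta_{k_j-k_{j-1}-1}$. Since
$\kappa\ge1/n$, we have $d(t)\ge(t/n)^{n-2}/n$ for $t\ge1$. Thus
\eqref{beta} gives $\beta_k\le C_\delta
n^{3/2}(n/(k\delta))^{(n-2)/2}$ for $k\delta\ge n$. For large $n$ it
follows that
\begin{equation}\label{F2}
 \sum_{|S|=j}F(S)^{\delta^2}\le\Bigl(\sum_{k\ge0}\beta_k^{\delta^2}\Bigr)^j
 \le(C_\delta n^3)^j .
\end{equation}

We can now bound a fractional moment of $Z_T$ under $P$. Conditioning
on the noise along the true trajectory and taking a fractional moment
are familiar devices for polymers and pinning models; compare
\cite{Birkner,Toninelli}. The process $\tilde v=\int_0^\cdot e^{-ix}dv$
is a planar Brownian motion independent of $x$. Under $P$, the variable
$Z_T$ is the average over $x'$ of
\[
 \exp\Bigl\{\lambda\int_0^T\cos r\,dt
 +\sqrt\lambda\,\re\int_0^Te^{ir}d\tilde v-\frac{\lambda T}2\Bigr\},
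 \qquad r=x-x' .
\]
We condition only on the increments $\zeta_k$ of $\tilde v$ over the
intervals $I_k$. Given $r$, the variable
$\re\int_{I_k}(e^{ir}-f_k)\,d\tilde v$ is independent of $\zeta_k$ and
has variance $\delta(1-|f_k|^2)$. Hence for $T=J\delta$, with $J$ an
integer,
\[
 E[Z_T\,|\,\zeta]=\sE_0\prod_{k<J}e^{u_k},\qquad
 u_k=\lambda\delta\Bigl(\re f_k-\frac{|f_k|^2}2\Bigr)
 +\sqrt\lambda\,\re(f_k\zeta_k).
\]
Since $|f_k|\le1$ and $e^u\le1+u^+e^u$, we have
\[
 e^{u_k}\le1+z_k|f_k|,\qquad
 z_k=\bigl(\lambda\delta+\sqrt\lambda|\zeta_k|\bigr)
 e^{\lambda\delta/2+\sqrt\lambda|\zeta_k|}.
\]
The $z_k$ are independent and identically distributed. The variable
$|\zeta_k|^2/\delta$ is chi-square with two degrees of freedom, and
$\delta\sqrt\lambda|\zeta_k|\le\lambda\delta^3+|\zeta_k|^2/(4\delta)$.
Therefore
\[
 Ez_0^\delta\le C_\delta\lambda\,e^{(1+2\delta)\lambda\delta^2/2}
 =\exp\{(1+2\delta)\delta\gamma/\sigma^2+o(n)\}.
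\]

Apply Jensen's inequality, expand the product, and use the
subadditivity of $u\mapsto u^\delta$. Then write
$F^\delta=F^{\delta(1-\delta)}F^{\delta^2}$, and bound the two factors
by \eqref{F1} and \eqref{F2}. We obtain
\[
 E_QZ_T^{1+\delta}=EZ_T^\delta\le\sum_S(Ez_0^\delta)^{|S|}F(S)^\delta
 \le C_n\sum_{j\ge0}q^j,
\]
where
\[
 q=\exp\Bigl\{\delta\gamma\Bigl[\frac{1+2\delta}{\sigma^2}-(1-9\delta)\Bigr]
 +o(n)\Bigr\}
\]
does not depend on $T$. By \eqref{delta}, $q<1$ for large $n$. The
martingale $Z_t$ is then bounded in $L^{1+\delta}(Q)$, so the carrier
is hidden. Since $\sigma^2>1$ was arbitrary, this and \eqref{lower}
give the location of the threshold.

\begin{theorem}\label{location}
The linearized variance at the threshold,
$\sigma_n^2=\eps_n/\sin(\pi/2n)$, satisfies $\sigma_n^2\ge1$ for every
$n\ge3$, and $\sigma_n^2\to1$ as $n\to\infty$.
\end{theorem}

We finish by comparing the errors of the filter and the smoother. The
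function $\cI_T(\lambda)$ is increasing and concave by \eqref{immse},
since $\mathrm{MSE}_{nc}$ decreases with $\lambda$. If $\sigma^2>1$ and
$n$ is large, \eqref{capacity} holds on an interval around $\lambda$.
Both errors then tend to $1$ as $T\to\infty$.

If $\sigma^2<1$, fix $s>1$, and let $\lambda_1<\lambda$ be the value
that gives linearized variance $s$ with the same $\kappa$. Then
$\rho=\lambda_1/\lambda=(\sigma^2/s)^{2n/(2n-1)}$. For large $n$ the
carrier is hidden at $\lambda_1$. Use \eqref{capacity} at $\lambda_1$
and \eqref{linear} at $\lambda$. Monotonicity and concavity give, as
$T\to\infty$,
\[
 \rho-o(1)\le\mathrm{MSE}_c\le\sigma^2+o(1),\qquad
 \mathrm{MSE}_{nc}\le\frac{\sigma^2-\rho}{1-\rho}+o(1).
\]
Letting $n\to\infty$ and then $s\downarrow1$ yields the corollary
below. This passage from information to error is the usual one for
all-or-nothing transitions \cite{RXZ}.

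\begin{corollary}\label{mse}
Fix $\sigma^2\ne1$. Take the upper or the lower limit as $T\to\infty$,
and then let $n\to\infty$. Then
\[
 \mathrm{MSE}_c\to\min(\sigma^2,1),\qquad
 \mathrm{MSE}_{nc}\to
 \begin{cases}0,&\sigma^2<1,\\ 1,&\sigma^2>1.\end{cases}
\]
\end{corollary}

\section{Discussion and conclusions}

A positive long-run mean time between slips can be achieved at every
noise level for the two phase models treated in \cite{EBS}, and for no
model \eqref{phase} of higher order. The change between $n=2$ and $n=3$
has a simple interpretation. By time $T$ the frequency has spread over
a band of width $B$ of order $T^{n-3/2}$. The carrier supplies energy
of order $T$, while the noise energy in the band fluctuates by about
$\sqrt{BT}$. For $n<5/2$ even a weak carrier eventually stands out. For
larger $n$ it must be found coherently, and this requires a minimum
signal strength.

The limiting value of that strength is the Shannon limit. The
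linearized loop receives information at the rate $\sigma^2\lambda/2$,
and the capacity of the channel is $\lambda/2$. Theorem \ref{location}
says that for high orders lock persists until the two rates meet. Delay
does not move the threshold at any order. Its benefit lies inside the
locked regime, where by Corollary \ref{mse} a high order smoother
recovers the carrier almost perfectly while the filter retains the
error $\sigma^2$.

We have not determined the behavior at $\eps=\eps_n$, nor the exact
value of $\eps_n$ for finite $n$. The loss of lock for $\eps>\eps_n$
applies to every estimator, including the PLL and the minimum noise
energy smoother. The statements for $\eps<\eps_n$ concern conditional
mean estimators, and we leave open whether the minimum noise energy
smoother keeps lock up to the same threshold.

\end{document}
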